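# A short proof of global convergence for the Hestenes-Stiefel conjugate gradient method with restart property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salleh and Alhawarat proposed a restarted Hestenes-Stiefel conjugate gradient (CG) method and analyzed it by the technique of Gilbert and Nocedal. We give a short, self-contained proof that $\liminf\|g_k\|=0$ for this method when the level set is bounded and the gradient is Lipschitz continuous. The usual estimates over blocks of iterations are replaced by a one-step inequality for a single potential function. The proof covers the strong Wolfe-Powell (SWP) line search for every curvature parameter $\sigma<1$, instead of $\sigma<1/3$. It also covers the weak Wolfe-Powell (WWP) line search under the sufficient descent condition, where it applies to every non-negative CG parameter with Property $*$. The original paper further asserts convergence under the WWP line search without assuming sufficient descent. We disprove that assertion by an infinitely differentiable example in five variables, valid for every Armijo parameter $\delta\le 1/7$.

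**Keywords:** conjugate gradient method; Wolfe-Powell line search; Hestenes-Stiefel formula; global convergence; potential function

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable with gradient $g$. Starting from a point $x_1$, a conjugate gradient (CG) method computes

$$x_{k+1}=x_k+\alpha_kd_k,\quad \alpha_k>0, \tag{2}$$

along the directions

$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{3}$$

where $g_k=g(x_k)$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Hestenes-Stiefel (HS) parameter [1] is

$$\beta_{k+1}^{\mathrm{HS}}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}. \tag{4}$$

When $d_k^Ty_k\ne0$, it is the only value of $\beta_{k+1}$ that gives the conjugacy condition $d_{k+1}^Ty_k=0$.

Fix $0<\delta<\sigma<1$. The weak Wolfe-Powell (WWP) line search [2] accepts a step length if

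$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k \tag{5}$$

and

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{6}$$

The strong Wolfe-Powell (SWP) line search requires (5) and

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{7}$$

We call $d_k$ a descent direction if $g_k^Td_k<0$. For such a direction, (7) implies (6). The sufficient descent condition asks for a constant $c>0$ with

$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for all }k\ge1. \tag{8}$$

Powell [3] showed that the Polak-Ribière method with exact line searches, which then coincides with the HS method, can keep its gradients away from zero. Gilbert and Nocedal [4] proved global convergence, meaning $\liminf\|g_k\|=0$, for non-negative parameters with their Property $*$. They assumed (8), a suitable line search, a bounded level set and a Lipschitz gradient. Their proof is by contradiction and has four parts:

1. The Zoutendijk condition [5] gives $\sum\|d_k\|^{-2}<\infty$.
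2. The changes in the normalized directions are square summable.
3. An estimate for products of the $\beta_k$ yields blocks of iterations in which most steps are long.
4. The Cauchy-Schwarz inequality shows that such a block cannot fit in the level set.

Dai *et al.* [6] adapted this analysis to the SWP line search with descent in place of (8). The shortest version of the argument that we know is the one Hager and Zhang [7] gave for their own parameter. It avoids counting long steps, but keeps parts 1 and 2, a bound on the distance traveled in each block, and an estimate for products of the $\beta_k$ over blocks.

Salleh and Alhawarat [8] introduced the restarted HS parameter

$$\beta_{k+1}^{\mathrm{ZA}}=\begin{cases}\beta_{k+1}^{\mathrm{HS}},&\text{if }\|g_{k+1}\|^2>|g_{k+1}^Tg_k|,\\0,&\text{otherwise.}\end{cases} \tag{9}$$

Their convergence proof verifies Property $*$, quotes parts 1-3 and reproduces part 4. Later modifications, such as [9], are analyzed by the same scheme.

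## 2 Motivation and the new argument

Suppose that the gradients stay away from zero. The line search and (8) then force $\|d_k\|\to\infty$, so the unit direction $u_k=d_k/\|d_k\|$ changes little from one iteration to the next. The length of $d_k$ can be sustained only by long steps, and a long step increases the bounded quantity $x_k^Tu_k$. We compare the two effects through

$$V_k=\ln\|d_k\|-Cx_k^Tu_k, \tag{10}$$

where $C$ is a suitable constant. This sequence tends to $+\infty$, yet we shall see that it eventually decreases at every step. The argument needs no blocks, no products of parameters and no summability estimates.

Several ingredients are known. The estimate that gives $\|d_k\|\to\infty$ is the one behind the Zoutendijk condition [2, 5]. The observation that $\beta_k\ge0$ makes $u_k$ turn slowly, and the idea of setting this against the boundedness of the iterates, come from [4]. A bound for $\beta_{k+1}$ that is linear in $\|s_k\|$ is used in [7]. Logarithmic potentials are familiar from quasi-Newton theory [10]. Our contribution to the proof is the potential (10), which we have not seen elsewhere.

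The statements of [8] correspond to ours as follows. All of them are under Assumption 1 below.

| Statement in [8] | Result here |
|---|---|
| Theorem 3.3: convergence under WWP, (8) and Property $*$ | Proved in Theorem 3.2 |
| Theorems 3.1 and 3.5: (8) and convergence under SWP with $\sigma<1/3$ | Proved for every $\sigma<1$ in Theorems 3.1 and 3.3 |
| Theorems 3.2 and 3.4: (8) and convergence under WWP alone | False, by Theorem 4.1 |

The printed Theorem 3.4 of [8] cites the strong curvature condition at a place where the formula for $\beta_k^{\mathrm{ZA}}$ appears to be intended. The last row refers to that intended reading. If the strong curvature condition is imposed as well, the statement is our Theorem 3.3.

## 3 Global convergence of the $\beta_k^{\mathrm{ZA}}$ method

The method stops when a gradient vanishes, so we consider infinite runs with $g_k\ne0$ for all $k$. The hypotheses on $f$ are those of [8].

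**Assumption 1**

I. The set $\Psi=\{x: f(x)\le f(x_1)\}$ is bounded.

II. There is a constant $L>0$ such that $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'$ in a neighborhood of $\Psi$.

In particular, $\Psi$ is compact, so $f$ and $g$ are bounded on it.

In the first case of (9) we have $0<g_{k+1}^Ty_k<2\|g_{k+1}\|^2$. Hence, in both cases, $d_k^Ty_k>0$ implies

$$0\le\beta_{k+1}^{\mathrm{ZA}}\le\frac{\min\{2\|g_{k+1}\|^2,\ \|g_{k+1}\|\|y_k\|\}}{d_k^Ty_k}. \tag{11}$$

We begin with the descent property.

**Theorem 3.1** *The method (2), (3), (9) with the SWP line search and any $0<\delta<\sigma<1$ satisfies (8) with $c=\frac{1-\sigma}{1+\sigma}$.*

*Proof* The case $k=1$ follows from $d_1=-g_1$. Suppose that the inequality holds for $k$, and put $a=-g_k^Td_k>0$ and $t=g_{k+1}^Td_k$. By (7), $|t|\le\sigma a$. Thus $d_k^Ty_k=a+t>0$ and $t/(a+t)\le\sigma/(1+\sigma)$. By (3) and (11),

$$g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2+\beta^{\mathrm{ZA}}_{k+1}t\le\Bigl(-1+\frac{2\sigma}{1+\sigma}\Bigr)\|g_{k+1}\|^2=-c\|g_{k+1}\|^2.\qquad\square$$

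The next lemma is the main step. It involves neither the objective function nor the line search.

**Lemma 3.1** *Let $\{x_k\}$ and $\{g_k\}$ be bounded sequences satisfying (2) and (3). Suppose that, for some constant $C$,*

$$0\le\beta_{k+1}\le\tfrac12+C\|s_k\|\quad\text{for all }k. \tag{12}$$

*Then $\|d_k\|$ does not tend to infinity.*

*Proof* Suppose that $\|d_k\|\to\infty$. For large $k$, put $u_k=d_k/\|d_k\|$ and $\rho_k=\beta_{k+1}\|d_k\|/\|d_{k+1}\|\ge0$. Dividing (3) by $\|d_{k+1}\|$ gives

$$\rho_ku_k-u_{k+1}=\frac{g_{k+1}}{\|d_{k+1}\|}\to0.$$

The $u_k$ are unit vectors, so $\rho_k\to1$, and hence $u_{k+1}-u_k\to0$. In particular, $\beta_{k+1}>0$ for large $k$. From $\ln\beta\le\beta-1$ and (12),

$$\ln\|d_{k+1}\|-\ln\|d_k\|=\ln\beta_{k+1}-\ln\rho_k\le C\|s_k\|-\tfrac12+o(1).$$

Since $s_k=\|s_k\|u_k$ and $\{x_k\}$ is bounded,

$$x_{k+1}^Tu_{k+1}-x_k^Tu_k=s_k^Tu_k+x_{k+1}^T(u_{k+1}-u_k)=\|s_k\|+o(1).$$

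Therefore $V_k=\ln\|d_k\|-Cx_k^Tu_k$ satisfies $V_{k+1}-V_k\le-\frac12+o(1)$, and so $V_k\to-\infty$. But $\ln\|d_k\|\to+\infty$ and $x_k^Tu_k$ is bounded, a contradiction. □

The following property from [4] is not needed for $\beta_k^{\mathrm{ZA}}$. We recall it because one additional line covers every non-negative parameter that has it.

**Property $*$** Whenever $\|g_k\|$ stays between two positive constants, there exist $b>1$ and $\lambda>0$ such that $|\beta_{k+1}|\le b$ for all $k$, and $|\beta_{k+1}|\le\frac1{2b}$ if $\|s_k\|\le\lambda$.

**Theorem 3.2** *Let Assumption 1 hold. Let the method (2), (3) use the WWP line search and satisfy the sufficient descent condition (8). Suppose that either*

(i) *$\beta_k=\beta_k^{\mathrm{ZA}}$, or*

(ii) *$\beta_k\ge0$ and the method has Property $*$.*

*Then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof* Suppose instead that $\|g_k\|\ge\gamma>0$ for all $k$. By (5) and (8),

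$$f(x_k)-f(x_{k+1})\ge\delta c\gamma^2\alpha_k.$$

Hence the iterates stay in $\Psi$, and $\|g_k\|\le B$ for some $B$. Also $\alpha_k\to0$, because $f$ is bounded on $\Psi$. By (6), (8) and the Lipschitz condition,

$$m:=(1-\sigma)c\gamma^2\le d_k^Ty_k\le L\alpha_k\|d_k\|^2. \tag{13}$$

Thus $\|d_k\|\to\infty$.

In case (i), (11) and (13) give $0\le\beta_{k+1}\le(BL/m)\|s_k\|$. In case (ii), considering $\|s_k\|\le\lambda$ and $\|s_k\|>\lambda$ separately gives $0\le\beta_{k+1}\le\frac12+(b/\lambda)\|s_k\|$. In both cases (12) holds, which contradicts Lemma 3.1. □

**Theorem 3.3** *Let Assumption 1 hold. The method (2), (3), (9) with the SWP line search and any $0<\delta<\sigma<1$ satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof* Theorem 3.1 gives (8). Hence (7) implies (6), and Theorem 3.2(i) applies. □

## 4 A counterexample and discussion

The proofs above do not depend on this section. Its purpose is to show that hypothesis (8) cannot be removed from Theorem 3.2(i).

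Theorem 3.2 of [8] asserts that the WWP line search alone implies (8) for $\beta_k^{\mathrm{ZA}}$. Its proof bounds a fraction from above by replacing the positive denominator with a lower bound. The numerator is negative, however, so the inequality goes the other way. In fact both (8) and convergence can fail, even if every direction is a descent direction.

Our example follows the approach of Powell [3]: first prescribe iterates that approach a cycle, then interpolate a function. Iterates that approach an octagon while other coordinates contract were used for the BFGS method by Mascarenhas [11] and Dai [12]. Recent counterexamples for other CG settings concern the unrestarted HS method with unbounded level sets [13] and the Fletcher-Reeves and Dai-Yuan methods in vector optimization [14].

**Theorem 4.1** *There exist $f\in C^\infty(\mathbb R^5)$ and $x_1$ satisfying Assumption 1, and an infinite run of the method (2), (3), (9), such that:*

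(a) *every $d_k$ is a descent direction;*

(b) *every step satisfies (5) and (6) whenever $0<\delta\le\frac17$ and $\delta<\sigma<1$;*

(c) *$\inf_k\|g_k\|>0$ and $g_k^Td_k\to0$.*

*Proof* Identify $\mathbb R^5$ with $\mathbb C\times\mathbb R\times\mathbb C$, where $z^Tw=\operatorname{Re}(z\bar w)$ on $\mathbb C$. Put $\tau=1+\sqrt2$, so that $\tau^2=2\tau+1$ and $\sqrt2\,\tau=\tau+1$. For $\mu=re^{5\pi i/8}$,

$$\operatorname{Re}\bigl[(\tau\mu-1)(1-\mu)\bigr]=(\tau+1)\Bigl(\frac{r^2}2-r\cos\frac{3\pi}8\Bigr)-1.$$

This is negative at $r=6/5$, because $\cos(3\pi/8)>0.38$ and $\tau+1<3.5$. It is positive for large $r$. We may therefore fix $r>6/5$ such that

$$\operatorname{Re}\bigl[(\tau\mu-1)(1-\mu)\bigr]=0. \tag{14}$$

*Step 1. Directions and gradients.* For a small $\varepsilon>0$ and all integers $k$, define

$$p_k=\bigl(\sqrt{2\tau}\,e^{ik\pi/4},\ (-1)^k,\ \varepsilon\mu^{-k}\bigr),\qquad h_k=\tau p_{k-1}-p_k.$$

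Put $q_k=\varepsilon^2r^{-2k}$ and $a_k=(1-\tau\operatorname{Re}\mu)q_k$. Since $\operatorname{Re}\mu<0$, we have $a_k>0$. Direct calculation gives

$$\|p_k\|^2=\tau^2+q_k,\qquad p_k^Tp_{k-1}=\tau+q_k\operatorname{Re}\mu,\qquad p_k^Tp_{k-2}=1+q_k\operatorname{Re}(\mu^2).$$

These identities and (14) yield

$$h_k^Tp_k=h_{k-1}^Tp_k=-a_k,\qquad h_k^Tp_{k-1}>\tau^3-\tau=2\tau^2, \tag{15}$$

and consequently

$$\|h_k\|^2=\tau h_k^Tp_{k-1}+a_k>2\tau^3,\qquad h_k^Th_{k-1}=a_k-\tau a_{k-1}. \tag{16}$$

Let $\eta=a_2/(p_1^Tp_2)$, which is positive and $O(\varepsilon^2)$ for small $\varepsilon$. Set

$$(g_1,d_1,\alpha_1)=(-\eta p_1,\ \eta p_1,\ 1/\eta),\qquad (g_k,d_k,\alpha_k)=(h_k,\ p_k,\ 1)\quad(k\ge2).$$

Then (3) holds with $\beta_2=\tau/\eta$ and $\beta_k=\tau$ for $k\ge3$. By (15) and the choice of $\eta$,

$$g_k^Td_k<0<g_{k+1}^Td_k,\qquad d_{k+1}^Ty_k=0\qquad(k\ge1).$$

The inequalities give (a), (6) and $d_k^Ty_k>0$. The equality then gives $\beta_{k+1}=\beta_{k+1}^{\mathrm{HS}}$.

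By (16) and $\eta=O(\varepsilon^2)$, we have $\|g_{k+1}\|^2>2\tau^3$ and $g_{k+1}^Tg_k=O(\varepsilon^2)$, uniformly in $k\ge1$. Fix $\varepsilon$ so small that the first case of (9) always applies. Then $\beta_k=\beta_k^{\mathrm{ZA}}$ for all $k\ge2$. Statement (c) follows from (15), (16) and $a_k\to0$.

*Step 2. Iterates.* Let $x_k=(v_k,z_k)$, where

$$v_k=\Bigl(\frac{\sqrt{2\tau}\,e^{ik\pi/4}}{e^{i\pi/4}-1},\ \frac{(-1)^{k+1}}2\Bigr)\in\mathbb C\times\mathbb R,\qquad z_k=\frac{\varepsilon\mu^{1-k}}{1-\mu}\in\mathbb C.$$

This sequence is bounded, and $x_{k+1}-x_k=p_k=\alpha_kd_k$, which is (2).

Split $h_k=(h_k',h_k'')$ in the same way, so that $h_k''=(\tau\mu-1)\varepsilon\mu^{-k}$. The sequences $v_k$ and $h_k'$ have period eight, and $v_1,\dots,v_8$ are distinct. By (14),

$$z_{k+1}^Th_k''=\frac{q_k}{|1-\mu|^2}\operatorname{Re}\bigl[(\tau\mu-1)(1-\mu)\bigr]=0.$$

Since $z_k=z_{k+1}-\varepsilon\mu^{-k}$, it follows that $z_k^Th_k''=a_k$.

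*Step 3. The function.* For $j=1,\dots,8$, choose a real symmetric $2\times2$ matrix $A_j$ with $A_jz_j=h_j''$. This is possible because $z_j\ne0$. As $\mu^8=-r^8$ is real, $A_jz_k=h_k''$ whenever $k\equiv j\pmod 8$. Choose $\chi_j\in C^\infty(\mathbb R^3)$ equal to $1$ near $v_j$ and to $0$ near the other seven points, and define

$$f_0(v,z)=\sum_{j=1}^8\chi_j(v)\Bigl[(v-v_j)^Th_j'+\tfrac12z^TA_jz\Bigr].$$

Then $\nabla f_0(x_k)=h_k$ and $f_0(x_k)=a_k/2$. Hence, for $k\ge2$,

$$f_0(x_k)-f_0(x_{k+1})=\tfrac12(1-r^{-2})a_k>\tfrac{11}{72}a_k>-\tfrac17\alpha_kg_k^Td_k,$$

which gives (5) for these $k$.

We obtain $f$ from $f_0$ by two smooth modifications. First, $|z_k|\le|z_1|/r$ for $k\ge2$, so a small ball about $x_1$ contains no other iterate. Inside it, change the function so that its gradient at $x_1$ is $g_1$ and its value there is large enough for (5) to hold with $k=1$ and $\delta=1/7$. Second, outside a large ball containing all the iterates in its interior, change the function so that it equals $\|x\|^2$ for large $\|x\|$.

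The resulting $f$ has bounded level sets and a bounded Hessian, so Assumption 1 holds. It satisfies $\nabla f(x_k)=g_k$ and (5) for every $k\ge1$, which proves (b). □

The range of parameters in Theorem 4.1 includes $\delta=0.01$ and $\sigma=0.1$, the values used in [8]. The numerical experiments there use the SWP line search, so they fall under Theorem 3.3 and are not affected by the example.

## 5 Conclusion

Under Assumption 1, global convergence of the $\beta_k^{\mathrm{ZA}}$ method follows from a one-step estimate for $\ln\|d_k\|-Cx_k^Td_k/\|d_k\|$. The result holds for the SWP line search with every $\sigma<1$, and for the WWP line search under sufficient descent. In the latter setting, the same proof covers every non-negative parameter with Property $*$. For the WWP line search with $\delta\le1/7$, sufficient descent cannot be weakened to descent.
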